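# Complete Recognition and Polynomial Convergence for Equilibrium Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium diffusion language model accepts a candidate when the denoiser reproduces it with probability above $e^{-1}$. At the population optimum this test accepts only valid solutions. However, it may accept none of them, and repeated denoising may need exponential time to reach one. We remove both obstacles without changing the model, the loss, or the uniform corruption. For every data distribution, every local minimum of the expected number of edits proposed by the denoiser is valid. For length $L$ and vocabulary size $V$, descending this score finds a valid solution in $\widetilde O(L\min\{L,V\})$ model calls, even under small prediction errors. For $V\ge3$, we also decide the validity of any candidate with $L(V-1)+1$ calls, and prove that at least $(L-27)(V-1)$ calls are necessary.

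## 1 Introduction

A model asked to solve a problem succeeds if it returns one correct answer. Equilibrium Diffusion Language Models (EqDLM; Anonymous, 2026) pursue this goal with a single time-independent denoiser. The main theorem of that work says that, at the population optimum, a candidate whose *stay probability* exceeds $e^{-1}$ is valid. Generation consists of denoising repeatedly until the test is passed.

This leaves two gaps. First, the test is one-sided. It is known to accept all solutions when corruption never turns one solution into another, but enforcing that condition generally requires a validity checker during training. Under ordinary uniform corruption, acceptance is guaranteed for solutions of probability at least about $1/(LV)$, and there may be no such solution. Second, the convergence theorem assumes that some candidate is accepted, and the explicit rate it certifies for uniform corruption is at most $V^{-L^2}$ per step.

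Both failures occur on simple examples (Section 4). We overcome them by comparing the prediction at a candidate with the predictions at its single-token edits.

We make three contributions, each holding for every data distribution:

1. We prove that the denoiser's expected number of edits has no invalid local minimum. This yields a sound stopping test that contains the $e^{-1}$ test and always accepts some solution (Theorem 1). We also characterize the positive, distance-based corruptions with this property (Proposition 2).
2. We give a sampler whose failure probability decays exponentially on a time scale of at most $50L^2$ calls, and $O(L\log L)$ calls for a fixed vocabulary. It tolerates small prediction errors (Theorem 2).
3. We recognize all valid solutions although corruption may move between them, and show that the optimal cost is $(1+o(1))L(V-1)$ calls as $L\to\infty$ (Theorem 3).

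## 2 Background

**The population denoiser.** We fix one problem and omit it from the notation. Candidates lie in $\mathcal X=\mathcal V^L$, where $L\ge2$ and $V=|\mathcal V|\ge2$. The data law $\pi$ is arbitrary, and its support $\mathcal S$ is the set of valid solutions. We write $d(x,z)$ for Hamming distance, $y\sim z$ when $d(y,z)=1$, and $z^{i\to a}$ for $z$ with its $i$th token set to $a$. Logarithms are natural.

Training draws $X\sim\pi$ and $Z\sim q(\cdot\mid X)$, and minimizes token cross-entropy. The input law and the optimal predictions are

$$g(z)=\sum_x\pi(x)q(z\mid x),\qquad p_i(a\mid z)=\frac1{g(z)}\sum_{x:\,x_i=a}\pi(x)q(z\mid x).\tag{1}$$

One *call* at $z$ returns all the numbers $p_i(a\mid z)$. It does not return $g(z)$.

**Uniform corruption.** At noise level $t$, each token is independently redrawn from the uniform law with probability $t$. The model is not told $t$. With $t$ uniform on $[0,1]$ and loss weight $(1-t)^{s-1}$, where $s\ge1$, the effective kernel is $q(z\mid x)=K_{d(x,z)}$ with

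$$K_d=s\int_0^1(1-t)^{s-1}\Big(1-t+\frac tV\Big)^{L-d}\Big(\frac tV\Big)^d\,dt.\tag{2}$$

These numbers are positive and decrease with $d$. The case $s=1$ is the unweighted EqDLM objective, and the other weights are also considered in that work. We assume (2) unless stated otherwise.

**Threshold stopping.** EqDLM accepts the set $\mathcal A=\{z:\prod_ip_i(z_i\mid z)>e^{-1}\}$. Its *categorical sampler* redraws all tokens independently from the $p_i(\cdot\mid z)$. The proof that $\mathcal A\subseteq\mathcal S$ passes through the quantity

$$m(z)=\sum_{i=1}^L\big(1-p_i(z_i\mid z)\big)=\mathbb E[d(X,z)\mid Z=z],\tag{3}$$

which we call the *edit score*. Every invalid $z$ has $m(z)\ge1$, and the stay probability is at most $e^{-m(z)}$ (Anonymous, 2026, Appendix B.1).

## 3 Recognition by Local Comparison

Section 3.1 describes the stopping test and the sampler, and Section 3.2 states their guarantees. Section 3.3 examines the role of the corruption. All proofs are in Appendix B.

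### 3.1 Stopping and generation

**A relative stopping test.** Let $m_0=L(1-1/V)$ be the mean distance from a fixed sequence to uniform noise. Define the margin

$$\gamma(z)=\frac{\max\{|m_0-m(z)|,\ 1/2\}}{m_0+s}.$$

We accept a candidate if its score is below one, or if no edit lowers the score by the margin:

$$\mathcal A^+=\{z:m(z)<1\}\ \cup\ \{z:m(y)>m(z)-\gamma(z)\text{ for all }y\sim z\}.\tag{4}$$

**Score descent.** Inspecting every edit is expensive when $V$ is large. Our sampler tries one random edit per call, taking the new token from the model or from the uniform law with equal probability. It keeps an edit when the decrease in $\log(1+m)$ is large enough to pay for the calls made since the last move. Algorithm 1 in Appendix A gives the full procedure.

### 3.2 Recognition, convergence, and completeness

**Local minima are valid.** Averaging over noise levels makes the corruption a resolvent of the Hamming graph Laplacian. Writing $w_z(y)=g(y)/g(z)$, this means that

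$$\sum_{y\sim z}w_z(y)=V(m_0+s)-Vs\,\frac{\pi(z)}{g(z)}.\tag{5}$$

The last term vanishes exactly at invalid inputs. We use this to show that, at such an input, a neighbor drawn with weights $w_z$ has a smaller score on average. The weights occur only in the proof, and the test (4) does not need them.

**Theorem 1 (No invalid local minimum).** *For every data law and every $s\ge1$,*

$$z\notin\mathcal S\quad\Longrightarrow\quad\min_{y\sim z}m(y)\le m(z)-\gamma(z).\tag{6}$$

*Hence $\mathcal A\subseteq\mathcal A^+\subseteq\mathcal S$ and $\mathcal A^+\neq\varnothing$. From every initial state, repeatedly moving to a neighbor of smallest score reaches $\mathcal A^+$ within $2(L+s+1)\log(2eL)$ edits.*

Because of the margin, local minima remain valid if $m$ is perturbed by less than $1/(4(m_0+s))$ at every input.

**Why more than one call is needed.** No better threshold, and no other function of the prediction at $z$, can replace the comparison.

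**Proposition 1 (Limit of a single call).** *Let $q$ be any strictly positive corruption. If $m(z)\ge1$, there is a data law for which $z$ is invalid and the prediction at $z$ is unchanged.*

Thus $m(z)<1$ is the most permissive sound test based on that prediction. Section 4.2 gives a problem on which it accepts nothing.

**Polynomial convergence.** Let $M=\min\{L,V\}$. We allow a learned model $\hat p$ satisfying

$$\sum_{i=1}^L\big\|\hat p_i(\cdot\mid z)-p_i(\cdot\mid z)\big\|_{\rm TV}\le\eta:=\frac1{50M}\qquad\text{for every }z.\tag{7}$$

**Theorem 2 (Convergence at a polynomial rate).** *Let $s=1$, let the data law be arbitrary, and assume (7). Algorithm 1 with budget $B$ makes at most $4(L+1)$ initialization calls in expectation, followed by at most $B$ calls. Its output satisfies*

$$\Pr(\widehat X\notin\mathcal S)\le(B+1)\,e^{1-B/\tau},\qquad\tau=50LM\,\frac{\log(L+1)}{\log(M+1)}\le50L^2.\tag{8}$$

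*With a final check and restarts, it returns a valid solution with probability one, using $O(LV+\tau\log\tau)$ expected calls.*

Failure probability $\delta$ therefore costs $O(L^2\log(L/\delta))$ calls for any vocabulary. For a fixed vocabulary, a certified solution costs $O(L\log^2L)$ expected calls. Any sampler that changes one token per call from a uniform start needs $\Omega(L)$ calls, already when $\pi$ is a point mass.

**Complete recognition.** The set $\mathcal A^+$ can omit valid solutions. Identity (5) recognizes all of them, provided the ratios $w_z(y)$ can be recovered from token predictions. This is possible, at an essentially optimal cost.

**Theorem 3 (Complete recognition and its cost).** *Let $s\ge1$, and suppose calls return the exact predictions (1).*

*(a) If $V\ge3$, the $L(V-1)+1$ calls at $z$ and its neighbors determine $\pi(z)/g(z)$ by explicit formulas, and so decide whether $z\in\mathcal S$. For $s=1$, they also determine $\pi(z)$.*

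*(b) Let $V\ge2$ and $L\ge27$. Every deterministic adaptive procedure that decides whether $z\in\mathcal S$ for all data laws makes at least $(L-27)(V-1)$ calls in the worst case. A randomized procedure with error at most $1/3$ needs at least $L(V-1)/9$ calls.*

For very large vocabularies, finding a valid solution with high probability is thus cheaper than deciding whether a given candidate is valid.

### 3.3 Which corruptions exclude invalid minima?

The $e^{-1}$ test is sound for arbitrary corruption with full input coverage, but a guarantee of finding a solution cannot be that general. If $Z$ is independent of $X$, the uniform laws on $\{00,11\}$ and $\{01,10\}$ give the same model and have no solution in common.

Consider any kernel $q(z\mid x)=K_{d(x,z)}>0$, not necessarily (2). For $1\le d\le L$, omitting the $K_{d+1}$ terms when $d=L$, put

$$\lambda_d=\frac{dK_{d-1}+d(V-2)K_d+(L-d)(V-1)K_{d+1}}{K_d},\qquad\delta_d=\frac{dK_{d-1}-(L-d)(V-1)K_{d+1}}{K_d}.$$

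Call $z$ a local minimum if $m(z)\le m(y)$ for all $y\sim z$.

**Proposition 2 (Exact criterion).** *Every local minimum of $m$ is valid, for every data law, if and only if all $\delta_d$ are positive and*

$$(k-d)(\lambda_k-\lambda_d)<\big(\sqrt{\delta_d}+\sqrt{\delta_k}\big)^2\qquad(1\le d<k\le L).\tag{9}$$

At a single noise level $t\in(0,1)$, we have $\delta_1=r-(L-1)(V-1)/r$ with $r=1+V(1-t)/t$. This is negative for long sequences. Theorem 1 therefore depends on training over a mixture of hidden noise levels.

## 4 Examples

The examples are analytical and use $s=1$.

### 4.1 Four states

Let $L=V=2$ and let $\pi$ be uniform on $\{00,11\}$. Then $(K_0,K_1,K_2)=(7,2,1)/12$. Valid states have $g=1/3$ and $m=1/4$, while invalid states have $g=1/6$ and $m=1$. The sum in (5) is $4$ at invalid states and $1$ at valid states. This gives $\pi/g=0$ and $3/2$, as it should.

### 4.2 Free tokens

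Let $L=3k+4$. Fix the first $k$ tokens and let the others be independent and uniform. A fraction $V^{-k}$ of the candidates is valid.

At a valid input, the posterior density of $t$ is proportional to $(1-(1-1/V)t)^k$. Its ratio to $(1-t)^k$ is increasing, so its mean is at least $1/(k+2)$. Hence

$$m(z)=(2k+4)(1-1/V)\,\mathbb E[t\mid Z=z]\ge1.$$

Thus $\mathcal A$ is empty, and threshold stopping never succeeds with any sampler.

### 4.3 Parity blocks

Categorical sampling can be slow even when the threshold recognizes every solution. Let $\mathcal V=\{-1,1\}$ and $L=3n$. Split the positions into $n$ triples, and let $\pi$ be uniform on the sequences in which every triple has product $1$.

**Proposition 3 (Exponentially slow categorical sampling).** *There is $c>0$ such that, for all large $n$, we have $\mathcal A=\mathcal S$, but categorical sampling from a uniform start visits $\mathcal S$ within $k$ updates with probability at most $(k+1)e^{-cn}$.*

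With the same denoiser, Theorem 2 produces a certified solution in $O(L\log^2L)$ expected calls.

## 5 Conclusion

Under uniform corruption, the optimal cross-entropy denoiser supports complete recognition and polynomial-time generation without assumptions on the data.

Several limits remain. Condition (7) is uniform over inputs and does not follow from a small average loss. The complete test needs exact predictions, since a solution may have arbitrarily small probability. Schedules that stop short of pure noise fall under Proposition 2 rather than Theorem 1. The sampler does not preserve solution frequencies, and we do not know whether its quadratic cost is optimal for large vocabularies. We have not tested it on trained networks.

## References

Manan Agarwal et al. Posterior refinement: Few-step language generation via any-order flow maps. arXiv:2606.24773, 2026.

Anonymous. Equilibrium diffusion language models. Submitted to ICLR 2027, 2026.

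Sitan Chen and Liye Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

Lee Cheuk-Kit et al. Beckmann transport models: From autonomous flows to one-step maps. arXiv:2608.01692, 2026.

Sören Christensen, Jan Kallsen, Claudia Strauch, and Lukas Trottner. Beyond fixed horizons: A theoretical framework for adaptive denoising diffusions. arXiv:2501.19373, 2025.

Daniil Dmitriev, Zhihan Huang, and Yuting Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026.

Itai Gat et al. Discrete flow matching. In *Advances in Neural Information Processing Systems*, 2024.

Samson Gourevitch et al. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.

Adrian Müller, Antoine Gonon, Zebang Shen, Ya-Ping Hsieh, and Niao He. Support before frequency in discrete diffusion. arXiv:2605.13999, 2026.

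Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Yilun Xu, Ziming Liu, Max Tegmark, and Tommi Jaakkola. Poisson flow generative models. In *Advances in Neural Information Processing Systems*, 2022.

Jaesang Yu, Seoyeon Byun, Yun Wang, Yan Lu, and Juho Kim. Breaking diffusion: Parallel reasoning with draft refinement. arXiv:2610.26542, 2026.

Xinyu Zhou, Jiawei Zhang, and Stephen J. Wright. An optimization framework for denoising generation. arXiv:2611.22202, 2026.

## A Sampling Algorithm

Let $\hat m(z)=\sum_i(1-\hat p_i(z_i\mid z))$ and $h(z)=1+\hat m(z)\in[1,L+1]$. The proposal $\nu_z$ selects a pair $(i,a)$ with probability

$$\frac1{2L}\Big(\frac1V+\hat p_i(a\mid z)\Big)$$

and returns $z^{i\to a}$. The gain of a proposal $y$ is $G(z,y)=\max\{0,\log h(z)-\log h(y)\}$.

**Algorithm 1** Score descent with integer budget $B\ge1$.

1. Draw $z$ uniformly. Independently draw $N\ge0$ with $\Pr(N=n)=\frac1{L+1}\big(\frac L{L+1}\big)^n$.
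2. Repeat $N$ times: choose $i$ uniformly and redraw $z_i\sim\hat p_i(\cdot\mid z)$.
3. Call the model at $z$. If $\hat m(z)>\frac34m_0$, go to step 1.
4. Put $\kappa=\log(L+1)/B$. For $n=1,\dots,\lfloor\log h(z)/\kappa\rfloor$:
   - Draw $y\sim\nu_z$ and call the model at $y$.
   - If $G(z,y)\ge\kappa n$, set $z\leftarrow y$ and restart step 4.
5. Return $z$.

Steps 1–3 are the initialization. In step 4, the call that scores an accepted proposal also supplies the next proposal law.

## B Proofs

We prove the minimum principle (B.1), the single-call limit (B.2), convergence (B.3), and complete recognition (B.4). We then treat general distance kernels (B.5) and parity blocks (B.6).

### B.1 The resolvent and the minimum principle

Let $J_i$ average a function on $\mathcal X$ over coordinate $i$. The operators $\Pi_i=I-J_i$ are commuting orthogonal projections. Define the symmetric operator

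$$H=sI+\sum_i\Pi_i,\qquad Hf(z)=sf(z)+\frac1V\sum_{y\sim z}\big(f(z)-f(y)\big).$$

Let $K$ be the matrix with entries $K_{d(x,z)}$, and put $\Lambda=V(m_0+s)$.

**Lemma 1.** *For the kernel (2), $HK=sI$. Consequently (5) holds, and $\lambda_d=\Lambda$ for $1\le d\le L$.*

*Proof.* Put $\rho=1-t$. Corruption at level $t$ is the noise operator $\prod_i(J_i+\rho\Pi_i)$ (see O'Donnell, 2014). On a joint eigenspace where exactly $k$ of the $\Pi_i$ equal one, it acts as $\rho^k$. On that space, $K$ acts as $s\int_0^1\rho^{s-1+k}d\rho=s/(s+k)$ and $H$ acts as $s+k$. Hence $HK=sI$.

Since $g=K\pi$, we get $Hg=s\pi$, which is (5). Take $\pi$ to be a point mass at distance $d\ge1$ from $z$. Among the neighbors of $z$, exactly $d$ are closer to that point, $d(V-2)$ are equally far, and $(L-d)(V-1)$ are farther. So (5) reads $\lambda_d=\Lambda$. ∎

**Lemma 2.** *Consider any positive distance kernel and any $z\notin\mathcal S$. Let $D=d(X,z)$ under the posterior given $Z=z$. Then*

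$$\sum_{y\sim z}w_z(y)\big(m(z)-m(y)\big)=\mathbb E\,\delta_D-\operatorname{Cov}(\lambda_D,D).\tag{10}$$

*Proof.* By (1) and (3),

$$g(y)\big(m(z)-m(y)\big)=\sum_x\pi(x)K_{d(x,y)}\big(m(z)-d(x,y)\big).$$

Fix $x\in\mathcal S$ and put $d=d(x,z)\ge1$. The neighbor counts above give

$$\sum_{y\sim z}K_{d(x,y)}\big(m(z)-d(x,y)\big)=K_d\big[\lambda_d(m(z)-d)+\delta_d\big].$$

Multiply by $\pi(x)/g(z)$, sum over $x$, and use $m(z)=\mathbb ED$. ∎

**Lemma 3.** *For the kernel (2) and $1\le d\le L$, we have $\delta_d\ge V\max\{|m_0-d|,1/2\}$.*

*Proof.* Put $\alpha=(1+(V-1)\rho)/V$, $\beta=(1-\rho)/V$, and $T_d=\alpha^{L-d}\beta^d$. Then $K_d=s\int_0^1\rho^{s-1}T_d\,d\rho$. Define the integer

$$N_d=(L-d)(V-1)-d=V(m_0-d).$$

For $0\le\rho<1$,

$$V\frac{T_d'}{T_d}=\frac{(L-d)(V-1)}\alpha-\frac d\beta,\qquad V(\alpha+\beta)=2+(V-2)\rho.\tag{11}$$

Multiplying the first identity by $(\alpha+\beta)T_d$ and rearranging gives

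$$dT_{d-1}-(L-d)(V-1)T_{d+1}=N_dT_d-\big(2+(V-2)\rho\big)T_d'.$$

Integrate against $s\rho^{s-1}$. Since $T_d(1)=0$, integration by parts gives $-s\int_0^1\rho^sT_d'\,d\rho=sK_d$. Thus

$$\delta_d=N_d+(V-2)s+\frac{2I_d}{K_d},\qquad I_d=-s\int_0^1\rho^{s-1}T_d'\,d\rho.$$

Here $I_d=T_d(0)$ if $s=1$, and $I_d=s(s-1)\int_0^1\rho^{s-2}T_d\,d\rho$ if $s>1$. In both cases $I_d\ge0$.

If $N_d\ge1$, then $\delta_d\ge N_d+V-2\ge\max\{N_d,V/2\}$.

If $N_d\le0$, then (11) and $\alpha\ge\beta$ give $T_d'\le0$. Since $\rho^{s-1}\ge\rho^s$, it follows that $I_d\ge sK_d$, and so $\delta_d\ge N_d+Vs$. Also, $K_{d-1}\ge K_d\ge K_{d+1}$ gives $\delta_d\ge-N_d=|N_d|$. Averaging these two bounds gives $\delta_d\ge V/2$. ∎

**Proof of Theorem 1.** Let $z\notin\mathcal S$. By Lemma 1, the covariance in (10) vanishes. Lemma 3 and Jensen's inequality give

$$\sum_{y\sim z}w_z(y)\big(m(z)-m(y)\big)\ge V\max\{|m_0-m(z)|,1/2\}=\Lambda\gamma(z).\tag{12}$$

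The weights are positive and sum to $\Lambda$ by (5), which proves (6). Together with (3), this shows $\mathcal A^+\subseteq\mathcal S$. Every point of $\mathcal A$ has $m<1$, and every global minimizer of $m$ lies in $\mathcal A^+$.

To count edits, put $v=m_0-m(z)\in[-L,L]$ and

$$\psi(v)=\int_0^v\frac{du}{\max\{|u|,1/2\}}.$$

An edit made outside $\mathcal A^+$ increases $v$ by at least $\gamma=\gamma(z)$. On $[v,v+\gamma]$ the denominator is at most $(m_0+s)\gamma+\gamma$. So $\psi$ increases by at least $1/(L+s+1)$. Its total range is $\psi(L)-\psi(-L)=2\log(2eL)$. ∎

### B.2 The limit of a single call

**Proof of Proposition 1.** We use the classical coupling that attains the Fréchet lower bound. Place arcs of lengths $1-p_i(z_i\mid z)$ consecutively around a circle of circumference one. They cover the circle because $m(z)\ge1$.

Draw a uniform point on the circle. If it lies outside arc $i$, set $Y_i=z_i$. Otherwise draw $Y_i$ from $p_i(\cdot\mid z)$ conditioned to differ from $z_i$. Then $Y$ has marginals $p_i(\cdot\mid z)$, and $Y\neq z$ almost surely.

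Set $\pi'(x)\propto\Pr(Y=x)/q(z\mid x)$. Then $\pi'(z)=0$, and the posterior at $z$ under $\pi'$ is the law of $Y$. ∎

### B.3 Convergence of score descent

Throughout this section $s=1$ and (7) holds. Note that $m_0\ge L/2\ge1$ and $|\hat m-m|\le\eta\le0.01$.

**Lemma 4 (Initialization).** *Let $P$ be the kernel that chooses $i$ uniformly and redraws $z_i\sim p_i(\cdot\mid z)$. Let $u$ be the uniform law. Then*

$$(L+1)g=u+L\,gP.\tag{13}$$

*Steps 1–3 of Algorithm 1 use at most $4(L+1)$ calls in expectation.*

*Proof.* Let $g_k$ be the law of $X\sim\pi$ after a uniformly chosen set of $k$ positions is redrawn uniformly. A binomial variable with uniform success probability is uniform on $\{0,\dots,L\}$. Hence $(L+1)g=\sum_{k=0}^Lg_k$, with $g_L=u$.

For a training pair $(X,Z)$, redrawing $Z_i$ from $p_i(\cdot\mid Z)$ gives the same law as replacing $Z_i$ by $X_i$. Restoring a uniformly chosen position turns $g_k$ into $\frac kLg_{k-1}+\frac{L-k}Lg_k$. Therefore

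$$L(L+1)\,gP=\sum_{k=0}^L\big(kg_{k-1}+(L-k)g_k\big)=(L+1)\sum_{k=0}^{L-1}g_k,$$

which is (13). Iterating gives $g=\sum_n\Pr(N=n)\,uP^n$. So steps 1–2 sample $g$ when the model is exact.

A learned step differs from an exact step by at most $\eta/L$ in total variation, and $\mathbb EN=L$. By coupling, the learned output law is within $\eta$ of $g$. Moreover, $\mathbb E_gm=\mathbb E\,d(X,Z)=m_0/2$. By Markov's inequality, an attempt fails step 3 with probability at most

$$\frac{m_0/2+\eta}{3m_0/4}+\eta\le0.69.$$

Attempts are independent and cost $L+1$ calls on average. Wald's identity gives the claim. ∎

Define

$$\Gamma(z)=\mathbb E_{Y\sim\nu_z}G(z,Y),\qquad\mu=\frac{\log(M+1)}{50LM}.$$

**Lemma 5 (Gain per call).** *If $z\notin\mathcal S$ and $\hat m(z)\le\frac34m_0$, then $\Gamma(z)\ge\mu$.*

*Proof.* By (12) and $\sum_{y\sim z}w_z(y)=V(m_0+1)$,

$$\sum_{y\sim z}w_z(y)\big(h(z)-h(y)\big)\ge V\Big(\frac{m_0}4-\eta-2\eta(m_0+1)\Big)\ge\frac{Vm_0}5\ge\frac{VL}{10}.\tag{14}$$

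We next compare these weights with the proposal. Let $y=z^{i\to a}\neq z$, and write

$$g(y)\big(1+m(y)\big)=\sum_x\pi(x)\big(1+d(x,y)\big)K_{d(x,y)}.$$

Put $d=d(x,z)$. If $x_i=a$, the coefficient of $\pi(x)$ is $dK_{d-1}\le\Lambda K_d\le V(L+1)K_d$, by Lemma 1. Otherwise $d(x,y)\ge d$, and the coefficient is at most $(L+1)K_d$. Since $h\le1.01(1+m)$, we obtain

$$w_z(y)h(y)\le1.01\,V(L+1)\Big(\frac1V+p_i(a\mid z)\Big).\tag{15}$$

Let $r_{ia}=\max\{0,h(z)/h(z^{i\to a})-1\}$, so that $G(z,z^{i\to a})=\log(1+r_{ia})$. Combining (14) and (15),

$$\sum_{i,a}\Big(\frac1V+p_i(a\mid z)\Big)r_{ia}\ge\frac L{10.1(L+1)}>0.06.$$

Suppose first that all $r_{ia}\le M$. Replacing $p$ by $\hat p$ lowers this sum by at most $M\eta=0.02$. Hence $\mathbb E_{\nu_z}r\ge0.04/(2L)=1/(50L)$. Concavity gives $\log(1+r)\ge r\log(1+M)/M$ on $[0,M]$, so $\Gamma(z)\ge\mu$.

Otherwise some $r_{ia}>M$. Since $r_{ia}\le L$ always, this forces $M=V$. The pair $(i,a)$ has proposal probability at least $1/(2LM)$, so $\Gamma(z)\ge\log(1+M)/(2LM)\ge\mu$. ∎

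**Proof of Theorem 2.** A move made after $n$ calls lowers $\log h$ by at least $\kappa n$. The last loop uses at most $\log h(\widehat X)/\kappa$ calls. By telescoping, step 4 uses at most $\log(L+1)/\kappa=B$ calls in total. It visits at most $B+1$ states, all with $\hat m\le\frac34m_0$.

Condition on the history up to arrival at a state $z$. The proposals from $z$ are independent, and $G(z,Y)\le\log h(z)$. So the algorithm returns $z$ with probability

$$\prod_{n\ge1}\big(1-\Pr(G(z,Y)\ge\kappa n)\big)\le\exp\big(-\mathbb E\lfloor G(z,Y)/\kappa\rfloor\big)\le e^{1-\Gamma(z)/\kappa}.$$

Since $\mu/\kappa=B/\tau$, a union bound over the arrivals gives

$$\Pr\big(\Gamma(\widehat X)\ge\mu\big)\le(B+1)e^{1-B/\tau}.\tag{16}$$

Lemma 5 now yields (8). The bound $\tau\le50L^2$ holds because $x/\log(1+x)$ is increasing.

For the last claim, compute $\Gamma(\widehat X)$ with $L(V-1)$ further calls, and restart unless it is below $\mu$. By Lemma 5, any output that passes is valid. A budget $B=O(\tau\log\tau)$ makes (16) at most $1/2$, so the expected number of runs is at most two. ∎

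### B.4 Complete recognition

**Proof of Theorem 3(a).** Let $\mathcal S_i$ be the set of tokens that occur at position $i$ in valid solutions. Since $K$ is positive, $\mathcal S_i$ is the support of $p_i(\cdot\mid y)$ for every $y$. The call at $z$ therefore reveals these sets.

If some $z_i\notin\mathcal S_i$, then $\pi(z)=0$. If $\mathcal S_i=\{z_i\}$ for all $i$, then $\pi(z)=1$ and $g(z)=K_0$. In the remaining case we use the following consequence of (1):

$$d(x,y)=d(x,y')\text{ for all }x\in\mathcal S\text{ with }x_j=v\quad\Longrightarrow\quad g(y)p_j(v\mid y)=g(y')p_j(v\mid y').\tag{17}$$

Suppose $|\mathcal S_i|\ge2$. Choose $v\in\mathcal S_i\setminus\{z_i\}$ and a token $b\notin\{z_i,v\}$, which exists because $V\ge3$. For every $a\notin\{z_i,v\}$, (17) gives

$$w_z(z^{i\to a})=\frac{p_i(v\mid z)}{p_i(v\mid z^{i\to a})},\qquad w_z(z^{i\to v})=w_z(z^{i\to b})\,\frac{p_i(z_i\mid z^{i\to b})}{p_i(z_i\mid z^{i\to v})}.$$

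Suppose instead that $\mathcal S_i=\{z_i\}$, and let $a\ne z_i$. Choose $j$ with $|\mathcal S_j|\ge2$ and a token $b\neq z_j$. Every $x\in\mathcal S$ with $x_j=z_j$ is at distance $d(x,z)+1$ from both $z^{i\to a}$ and $z^{j\to b}$. Hence

$$w_z(z^{i\to a})=w_z(z^{j\to b})\,\frac{p_j(z_j\mid z^{j\to b})}{p_j(z_j\mid z^{i\to a})}.$$

All denominators are positive. We now know every $w_z(y)$, and (5) gives $\pi(z)/g(z)$.

For $s=1$, evaluating (13) at $z$ gives

$$\frac{V^{-L}}{g(z)}=1+m(z)-\sum_i\sum_{a\neq z_i}w_z(z^{i\to a})\,p_i(z_i\mid z^{i\to a}).$$

This determines $g(z)$, and hence $\pi(z)$. ∎

The lower bound uses perturbations of the data that change the model only on a small ball. Let $\pi_0$ be uniform on $\mathcal X\setminus\{z\}$.

**Lemma 6 (Localized perturbations).** *For each $x$ with $d(x,z)=3$, there is a law $\pi_x$ with $\pi_x(z)>0$ whose predictions equal those of $\pi_0$ at every $y$ with $d(x,y)\ge3$.*

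*Proof.* Write $\mathbf 1_x$ for the indicator of $x$, and set $f=-(H^3-H)\mathbf 1_x$. There are six paths of length three from $x$ to $z$, and $H$ has entry $-1/V$ on each edge. Thus $f(z)=6/V^3>0$. For small $\epsilon>0$, the function $\pi_0+\epsilon f$ is positive. Let $\pi_x$ be its normalization.

Fix $i$ and $a$, and let $F$ be multiplication by the indicator that token $i$ equals $a$. The sum defining $p_i(a\mid y)$ in (1) is $\langle\pi,FK\mathbf 1_y\rangle$, and $g(y)$ is the total of these sums over $a$. Rescaling $\pi$ does not change their ratio. By symmetry of $H$, it therefore suffices to show that $(H^3-H)FK\mathbf 1_y$ vanishes at $x$.

Put $C_1=[\Pi_i,F]$ and $C_2=[\Pi_i,C_1]$. The operators $F,C_1,C_2$ act only on coordinate $i$, so their commutators with $H$ equal their commutators with $\Pi_i$. Since $\Pi_i^2=\Pi_i$, we have $[\Pi_i,C_2]=C_1$. Consequently

$$H^3F=FH^3+3C_1H^2+3C_2H+C_1,\qquad HF=FH+C_1.$$

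Subtracting and using $HK=sI$,

$$(H^3-H)FK\mathbf 1_y=s\big(F(H^2-I)+3C_1H+3C_2\big)\mathbf 1_y.$$

Each of $H,C_1,C_2$ enlarges a support by at most one edit, and $F$ does not enlarge it. The right side is thus supported within distance two of $y$. ∎

**Proof of Theorem 3(b).** Put $R=V-1$. Say that a call at $y$ *covers* $x$ if $d(x,y)\le2$. Run a deterministic procedure on $\pi_0$. Its calls must cover every $x$ at distance three from $z$. Otherwise, by Lemma 6, it gives the same answer on some $\pi_x$, under which $z$ is valid.

Identify the neighbors of $z$ with edits $(i,a)$. Let $U$ be the set of neighbors that are not queried, and put $n=|U|$. If $n<27R$, the bound already holds. Suppose that $n\ge27R$.

At least $n(n-R)(n-2R)/6$ points $x$ arise from three edits in $U$ at distinct positions. Consider such an $x$ and a query $y$ with $d(y,z)=r$. Let $c$ count the positions where both differ from $z$, and let $e\le c$ count those among them where $x$ and $y$ agree. Then $d(x,y)=r+3-c-e$, so covering requires $c+e\ge r+1$. This is impossible for $r=0$ and $r\ge6$. For $r=1$ it would force $y\in U$. The other cases are as follows.

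| $r$ | Requirement | Points covered, at most |
|---|---|---|
| 2 | $c=2,\ e\ge1$ | $2Rn$ |
| 3 | $c=3,\ e\ge1$, or $c=e=2$ | $3R^2+3n$ |
| 4 | $c=3,\ e\ge2$ | $12R$ |
| 5 | $c=e=3$ | $10$ |

Every entry is at most $4Rn$. The procedure therefore makes at least

$$\frac{(n-R)(n-2R)}{24R}\ge\frac{n(n-3R)}{24R}\ge n$$

calls in addition to its $LR-n$ calls at neighbors. The total is at least $LR$.

For the randomized bound, apply the table with $U$ equal to the set of all edits. A call at a neighbor covers $\binom{L-1}2R^2$ points at distance three from $z$. Any other call covers at most $4LR^2\le\binom{L-1}2R^2$. Each call thus covers at most a fraction $3/(LR)$ of these $\binom L3R^3$ points.

With the same random seed, the runs on $\pi_0$ and $\pi_x$ coincide until $x$ is covered. So the run on $\pi_0$ must cover each $x$ with probability at least $1/3$. Averaging over $x$ shows that it makes at least $LR/9$ calls in expectation. ∎

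### B.5 General distance kernels

**Proof of Proposition 2.** If the right side of (10) is positive for every law of $D$ on $\{1,\dots,L\}$, then no invalid point is a local minimum.

Conversely, every such law is the posterior distance law at $z$ for some $\pi$ that vanishes at $z$ and is constant on spheres around $z$. Indeed, give sphere $d$ total mass proportional to $\Pr(D=d)/K_d$. By symmetry, all neighbors of $z$ then have the same score. If (10) is nonpositive, $z$ is an invalid local minimum.

For fixed $\mathbb ED$, the right side of (10) is linear in the law of $D$. The extreme laws with a given mean have at most two atoms, so it suffices to test those. One atom gives the condition $\delta_d>0$. Atoms at $d<k$ with masses $a$ and $1-a$ give

$$(k-d)(\lambda_k-\lambda_d)<\frac{\delta_d}{1-a}+\frac{\delta_k}a.$$

Over $0<a<1$, the right side attains the minimum $(\sqrt{\delta_d}+\sqrt{\delta_k})^2$. ∎

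### B.6 Categorical sampling on parity blocks

**Proof of Proposition 3.** Let $\chi_j$ be the product of the $j$th triple of $z$. Given $\rho=1-t$, the blocks are independent, and an observed block with product $\chi$ has probability $(1+\chi\rho^3)/8$. For a position $i$ in that block, Bayes' rule gives

$$\mathbb E[X_iz_i\mid Z=z,\rho]=\frac{\rho+\chi\rho^2}{1+\chi\rho^3}=\frac\rho{1-\chi\rho+\rho^2}=:f_\chi(\rho)\ge0.$$

Let $\bar f_\chi$ denote its average over the posterior of $\rho$.

*Every solution is accepted.* At a valid input, the posterior density is proportional to $((1+\rho^3)/2)^n$. We have $1-3t/2\le(1+\rho^3)/2\le e^{-t/2}$ and $1-f_+\le4t^2/3$. Hence

$$m(z)=\frac{3n}2(1-\bar f_+)\le2n\,\frac{\int_0^\infty t^2e^{-nt/2}\,dt}{\int_0^{2/3}(1-3t/2)^n\,dt}=\frac{48(n+1)}{n^2}.$$

The stay probability is at least $1-m(z)$, so $\mathcal A=\mathcal S$ for large $n$.

*The sampler is trapped.* Put $b(z)=\frac1n\sum_j\chi_j$ and $\xi=10^{-4}$. Suppose that $b=b(z)\le8\xi$. The posterior density of $\rho$ is proportional to $e^{n\phi(\rho^3)}$, where

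$$\phi(r)=\frac{1+b}2\log(1+r)+\frac{1-b}2\log(1-r),\qquad\phi'(r)=\frac{b-r}{1-r^2}.$$

For $r\ge9\xi$, we have $\phi'(r)\le-\xi$. Compare the region $\rho^3>10\xi$ with the fixed interval $9\xi\le\rho^3\le9.5\xi$. This gives $\Pr(\rho>0.1\mid Z=z)\le Ce^{-n\xi^2/2}$ for an absolute constant $C$.

The function $f_+$ is increasing and bounded by one, and $f_+(0.1)=10/91<0.11$. So $\bar f_+\le0.11$ for large $n$, uniformly over these inputs.

After a categorical update $Z'$, the block products are independent with means $\chi_j\bar f_{\chi_j}^{\,3}$. Therefore

$$\mathbb E\,b(Z')\le\frac{1+8\xi}2\,(0.11)^3<7\xi.$$

Hoeffding's inequality gives $\Pr(b(Z')>8\xi)\le e^{-n\xi^2/2}$. The uniform initial state obeys the same bound. Valid states have $b=1$, so a union bound over the first exit from $\{b\le8\xi\}$ proves the claim with $c=\xi^2/2$. ∎

## C Related Work

**Validity recognition and stopping.** The closest work is EqDLM (Anonymous, 2026). We take from it the model, the question, and the distance identity (3). Müller et al. (2026) show that, as the noise level tends to zero, the size of a time-conditioned score reveals whether an edit moves toward the support. Our tests use a model with no noise input and involve no limit. Yu et al. (2026) keep a revised draft when a model-based energy decreases. Algorithm 1 shares that idea, and Theorem 1 supplies a score for which descent has no invalid endpoint.

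**Time-independent generation.** Generating from a potential whose sources are the data goes back at least to Poisson flow (Xu et al., 2022). Christensen et al. (2025) use random horizons and Doob transforms to build time-homogeneous diffusions that end on the support. Lemma 1 is a standard resolvent computation, and the weights $w_z$ are the corresponding discrete Doob transform. What we add is the minimum principle for the observable score $m$ and the recovery of the weights from token predictions.

Zhou et al. (2026) place the local maxima of a noise-averaged Gaussian density near a data manifold, under geometric and posterior assumptions. Our discrete result gives exact membership for arbitrary supports. The initialization identity (13) is an analogue of the stationary balance equations in their work and in Cheuk-Kit et al. (2026), applied to the token jumps of discrete flow matching (Gat et al., 2024).

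**Discrete diffusion theory.** Dmitriev et al. (2026) and Chen & Wang (2026) approximate the data law with a number of calls governed by its dual total correlation. Their samplers query scores at chosen noise levels, which the EqDLM denoiser does not provide. Gourevitch et al. (2026) relate denoisers and scores at a known noise level, whereas Theorem 3 recovers density ratios when that level is hidden. Parity is a familiar test case for parallel generation (see, for example, Agarwal et al., 2026). Proposition 3 uses it to trap repeated categorical denoising.
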